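# On the Global Convergence of a Regularized Interior-Point Method for Free Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, direct proof of the theorem of Anjos and Burer that their regularized path-following algorithm for problems with free variables terminates. As in the original theorem, the cone is the nonnegative orthant and the constraint matrices have full rank. One inequality bounds the search direction for all values of the regularization parameter, and one convex combination verifies all conditions on the step-size. No compactness argument or earlier convergence result is used. Under the original assumption that only the dual equations for the free variables are violated at the start, the proof also gives an explicit iteration bound, logarithmic in the gap tolerance.

**Keywords:** Infeasible path-following algorithm, linear programming, free variables, regularization, global convergence.

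## 1 Introduction

Consider the linear program with free variables $z$,

$$\min\{c^Tx+g^Tz : Ax+Ez=b,\ x\ge 0\},$$

together with its dual,

$$\max\{b^Ty : A^Ty+s=c,\ E^Ty=g,\ s\ge 0\}.$$

The free variables make the reduced Newton system of an interior-point method indefinite. Mészáros (1998) recovered a positive definite system by perturbing one block of equations with a parameter $\delta>0$. Anjos and Burer (2008) gave a rule for choosing $\delta$ and proved that the resulting algorithm terminates (their Theorem 5.1).

Their proof adapts that of Kojima et al. (1993). It supposes that the algorithm runs forever, places the iterates in a compact set, and bounds the directions by continuity. Three separate propositions then treat centrality, infeasibility and decrease of the gap.

In this paper, two observations take the place of that argument.

- The regularization contributes the nonnegative term $\delta\|\Delta z\|^2$ to $\Delta x^T\Delta s$. Discarding this term gives a bound on the direction in which $\delta$ does not appear.
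- In terms of the complementarity products and the residual, the neighborhood of the central path is convex, and a short step is a convex combination of two of its points.

### 1.1 Some remarks

Like Anjos and Burer, we state and prove everything for linear programming, with $A$ of full row rank and $E$ of full column rank. Their assumption of interior feasibility is not needed. They also assume that the initial point satisfies $Ax+Ez=b$ and $A^Ty+s=c$. Our main proof and iteration bound use this assumption, and we show separately that termination holds without it.

### 1.2 Structure of this paper

Section 2 describes the algorithm. Section 3 contains the theorem, its proof and a comparison with earlier analyses. Section 4 treats arbitrary initial points in the neighborhood, and Section 5 concludes.

## 2 The Regularized Path-Following Algorithm

Let $A\in\Re^{m\times n}$ have full row rank and $E\in\Re^{m\times p}$ full column rank, with $p\ge1$. We write $X=\mathrm{Diag}(x)$, $S=\mathrm{Diag}(s)$, and $e$ for the all-ones vector. Unmarked norms are Euclidean or spectral. At a point $(x,z,y,s)$, put

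$$\mu:=x^Ts/n,\qquad r_p:=b-Ax-Ez,\qquad r_d:=c-A^Ty-s,\qquad r:=g-E^Ty.$$

Fix $\gamma\in(0,1)$, $\beta>0$ and $\sigma\in(0,0.99)$. The iterates are kept in the neighborhood

$$\mathcal N:=\{(x,z,y,s) : x>0,\ s>0,\ XSe\ge\gamma\mu e,\ \|r\|\le\beta\mu\}.$$

For $\delta>0$, the search direction is defined by

$$\begin{aligned}
A\Delta x+E\Delta z&=r_p, &&\text{(1a)}\\
A^T\Delta y+\Delta s&=r_d, &&\text{(1b)}\\
E^T\Delta y-\delta\Delta z&=r, &&\text{(1c)}\\
S\Delta x+X\Delta s&=r_c:=\sigma\mu e-XSe. &&\text{(1d)}
\end{aligned}$$

It exists and is unique, because eliminating $\Delta s$, $\Delta x$ and $\Delta z$ leaves a system in $\Delta y$ with the positive definite matrix $AXS^{-1}A^T+\delta^{-1}EE^T$. The direction is *accepted* if

$$\delta\|\Delta z\|\le\beta\sigma\mu/2. \tag{2}$$

A subscript $\alpha$ refers to the point $(x,z,y,s)+\alpha(\Delta x,\Delta z,\Delta y,\Delta s)$. A step-size $a\in(0,1]$ is *admissible* if

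$$(x_\alpha,z_\alpha,y_\alpha,s_\alpha)\in\mathcal N\quad\text{and}\quad\mu_\alpha\le(1-0.01\alpha)\mu\qquad\text{for all }\alpha\in[0,a]. \tag{3}$$

**Algorithm 1** (Algorithm 2 of Anjos and Burer). Choose $\varepsilon,\omega,\delta_1>0$ and $(x^1,z^1,y^1,s^1)\in\mathcal N$. For $k=1,2,\dots$:

1. Stop if $\mu_k\le\varepsilon$ or $\|(x^k,s^k)\|_1\ge\omega$.
2. Solve (1) with $\delta=\delta_k$. While (2) fails, reset $\delta_k\leftarrow\beta\sigma\mu_k/(4\|\Delta z^k\|)$ and solve again.
3. Move along the direction with the largest admissible step-size $\alpha_k$.
4. Set $\delta_{k+1}:=\beta\sigma\mu_{k+1}/(2\|\Delta z^k\|)$.

If $\Delta z^k=0$, Step 4 may assign any positive value. We use only that $\delta_{k+1}>0$, and that each reset in Step 2 at least halves $\delta_k$.

Every step multiplies $r_p$ and $r_d$ by $1-\alpha_k$. Hence the standing assumption of Anjos and Burer,

$$r_p=0,\qquad r_d=0, \tag{A}$$

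holds at all iterates if it holds at the first.

## 3 A Direct Global Convergence Analysis

With $E^+:=(E^TE)^{-1}E^T$, define

$$\kappa:=\|E^+A\|,\qquad T:=\frac{n+\beta\kappa\omega}{\gamma},\qquad \tau:=\min\left\{\frac{(1-\gamma)\sigma}{2},\ 0.99-\sigma\right\}.$$

**Theorem 3.1.** *Let $A$ have full row rank and $E$ full column rank. Let $\gamma\in(0,1)$, $\sigma\in(0,0.99)$ and $\beta,\varepsilon,\omega,\delta_1>0$, and let the initial point lie in $\mathcal N$ and satisfy (A). Then every loop in Step 2 is finite, and Algorithm 1 stops at an iterate in $\mathcal N$ with $\mu_k\le\varepsilon$ or $\|(x^k,s^k)\|_1\ge\omega$. In the first case, $\|r^k\|\le\beta\varepsilon$. If $\mu_1>\varepsilon$, the number of steps is at most*

$$\left\lceil\frac{200\,T^2}{\tau}\ln\frac{\mu_1}{\varepsilon}\right\rceil .$$

Apart from the count of steps, this is Theorem 5.1 of Anjos and Burer. We deduce it from two lemmas, which are proved in Sections 3.1 and 3.2.

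**Lemma 3.2.** *At a point of $\mathcal N$ satisfying (A) and $\|x\|_\infty\le\omega$, and for every $\delta>0$,*

$$\|\Delta z\|\le\kappa\omega T\qquad\text{and}\qquad|\Delta x_i\Delta s_i|\le2T^2\mu\quad(i=1,\dots,n).$$

**Lemma 3.3.** *At a point of $\mathcal N$ with an accepted direction, a step-size $a\in(0,1]$ is admissible if $a|\Delta x_i\Delta s_i|\le\tau\mu$ for all $i$.*

*Proof of Theorem 3.1.* Lemma 3.2 applies at every iterate where the algorithm does not stop. Its first bound does not depend on $\delta$, so (2) holds after finitely many resets. By its second bound and Lemma 3.3, the step-size $\alpha_*:=\tau/(2T^2)<1$ is admissible. Thus $\alpha_k\ge\alpha_*$, and after $N$ steps

$$\mu_{N+1}\le(1-0.01\alpha_*)^N\mu_1\le\exp(-0.01\alpha_*N)\,\mu_1 .$$

This is at most $\varepsilon$ once $N$ reaches the stated number. All iterates lie in $\mathcal N$, so $\mu_k\le\varepsilon$ implies $\|r^k\|\le\beta\varepsilon$. □

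### 3.1 Proof of Lemma 3.2

Put $t:=X^{-1}\Delta x$. By (1a) and (A), $\Delta z=-E^+AXt$, so $\|\Delta z\|\le\kappa\omega\|t\|$. From (1a)–(1c) and $\|r\|\le\beta\mu$ we obtain

$$\Delta x^T\Delta s=-(A\Delta x)^T\Delta y=\Delta z^TE^T\Delta y=r^T\Delta z+\delta\|\Delta z\|^2\ \ge\ -\beta\kappa\omega\mu\|t\|. \tag{4}$$

Multiplying row $i$ of (1d) by $t_i$ gives

$$x_is_it_i^2+\Delta x_i\Delta s_i=t_i(r_c)_i. \tag{5}$$

Also $\|r_c\|\le n\mu$, because $\|r_c\|^2=\|XSe\|^2-\sigma(2-\sigma)n\mu^2\le\|XSe\|_1^2$. Summing (5) and using (4), we get

$$\gamma\mu\|t\|^2\ \le\ \sum_i x_is_it_i^2\ \le\ (n+\beta\kappa\omega)\mu\|t\|\ =\ \gamma T\mu\|t\|.$$

Hence $\|t\|\le T$, which gives the bound on $\Delta z$. It follows too that $x_is_it_i^2\le T^2\mu$ and $|t_i(r_c)_i|\le nT\mu\le T^2\mu$. Now (5) gives the bound on $\Delta x_i\Delta s_i$. □

### 3.2 Proof of Lemma 3.3

Write $\bar u$ for the mean of the entries of $u\in\Re^n$. A point with $x,s>0$ lies in $\mathcal N$ exactly when $(XSe,r)$ lies in the convex set

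$$\mathcal C:=\{(u,v) : \bar u>0,\ u\ge\gamma\bar ue,\ \|v\|\le\beta\bar u\}.$$

Let $\alpha\in[0,a]$ and $q_i:=\sigma\mu+\alpha\Delta x_i\Delta s_i$. By (1c) and (1d),

$$(X_\alpha S_\alpha e,\ r_\alpha)=(1-\alpha)\,(XSe,\ r)+\alpha\,(q,\ -\delta\Delta z). \tag{6}$$

Every $q_i$, and hence $\bar q$, is within $\tau\mu$ of $\sigma\mu$. The choice of $\tau$ and (2) therefore give

$$q_i\ge(\sigma-\tau)\mu\ge\gamma(\sigma+\tau)\mu\ge\gamma\bar q,\qquad \beta\bar q\ge\beta\sigma\mu/2\ge\delta\|\Delta z\|,\qquad 0<\bar q\le0.99\mu.$$

So both pairs on the right of (6) lie in $\mathcal C$, and by convexity so does the pair on the left. Taking means in (6) yields $\mu_\alpha=(1-\alpha)\mu+\alpha\bar q\le(1-0.01\alpha)\mu$. Finally, the entries of $X_\alpha S_\alpha e$ are positive throughout $[0,a]$, so no entry of $x_\alpha$ or $s_\alpha$ reaches zero. This proves (3). □

**Remark 3.4.** Step 3 presupposes that a largest admissible step-size exists, and under (A) it does. Let $a$ be the supremum of the admissible step-sizes. At $a$ we have $x_a,s_a\ge0$, and the non-strict inequalities in (3) hold by continuity. Hence $a$ is admissible if $\mu_a>0$. If $\mu_a=0$, then $r_a=0$, that is, $a\delta\Delta z=(1-a)r$, and so $r^T\Delta z\ge0$. The equalities in (4) then give $\Delta x^T\Delta s\ge0$, and (6) gives $\mu_a\ge a\sigma\mu>0$, a contradiction.

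### 3.3 Other Convergence Results

The closest work is the proof of Anjos and Burer. Lemma 3.2 replaces its compactness and continuity argument. It also settles two points which that proof leaves implicit. The regularized direction depends on $\delta_k$ as well as on the iterate, so its bound must be uniform in $\delta_k$. Likewise, halving $\delta_k$ ends Step 2 only if $\Delta z$ is controlled as $\delta_k\to0$. Lemma 3.3 replaces their Propositions 3.3, 3.5 and 5.2, the first two of which they quote from Kojima et al. (1993).

Both lemmas draw on known ideas. Estimating a direction from the linearized complementarity equation and the product $\Delta x^T\Delta s$ is standard in complexity analyses; see Zhang (1994), Mizuno (1994) and Wright (1997, Chapter 6). Gondzio (2013) discards a nonnegative quadratic term in $\Delta x^T\Delta s$ in the same way for convex quadratic programs. Keeping residuals and complementarity products in a convex set is the viewpoint of Wang et al. (1996), and the splitting (6) is implicit in the scalar estimates of Kojima et al. and of Anjos and Burer. Our contribution is to combine these ideas into a short, complete proof for this algorithm.

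Later analyses of regularization concern other algorithms. Friedlander and Orban (2012) treat a primal-dual proximal regularization. Cornelis and Vanroose (2021) add inexact linear solves; their proof again argues by contradiction, bounds the inverse of the Newton matrix, and checks each step-size condition separately. Pougkakiotis and Gondzio (2021) prove polynomial complexity for a proximal method whose regularization follows the barrier parameter.

## 4 Global Convergence from Arbitrary Initial Points

Assumption (A) entered only in Lemma 3.2 and Remark 3.4. Without it, the supremum $a$ of the admissible step-sizes might have $\mu_a=0$. In that event we let Step 3 take any admissible $\alpha$ with $\mu_\alpha\le\varepsilon$, and the algorithm stops at its next test.

**Theorem 4.1.** *With this convention, Theorem 3.1 remains true without (A), except for the explicit count of steps.*

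*Proof.* At an iterate where the algorithm does not stop, we have $\varepsilon<\mu\le\mu_1$, $x_i,s_i<\omega$, and $1/x_i=s_i/(x_is_i)\le\omega/(\gamma\varepsilon)$. The vectors $r_p,r_d,r,r_c$ are bounded as well. Below, the constants in $O(\cdot)$ depend on neither $k$ nor $\delta$.

With $t:=X^{-1}\Delta x$, system (1) gives in turn

$$\Delta x=Xt,\quad\Delta s=X^{-1}r_c-St,\quad\Delta z=E^+(r_p-A\Delta x),\quad\Delta y=(AA^T)^{-1}A(r_d-\Delta s).$$

So the whole direction has norm $O(1+\|t\|)$. In place of (4), we have

$$\Delta x^T\Delta s=r_d^T\Delta x-r_p^T\Delta y+r^T\Delta z+\delta\|\Delta z\|^2 .$$

Summing (5) and discarding $\delta\|\Delta z\|^2$ as before yields $\gamma\varepsilon\|t\|^2\le O(1+\|t\|)$. Hence $t$ is bounded, and there is a constant $M>0$ with $\|\Delta z\|\le M$ and $|\Delta x_i\Delta s_i|\le M$ for all $i$, $k$ and $\delta$. The proof of Theorem 3.1 now applies with $\alpha_*:=\min\{1,\tau\varepsilon/M\}$. □

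Since $\mathcal N$ does not constrain $r_p$ and $r_d$, Theorem 4.1 does not assert that they are small at termination.

## 5 Conclusion and Future Research

The convergence theorem of Anjos and Burer follows from the sign of one term in (4) and the convex combination (6). Under (A), the same proof shows that the gap decreases geometrically, at a rate independent of $\varepsilon$. It also shows that any $\delta_k\le\beta\sigma\mu_k/(2\kappa\omega T)$ is accepted at the first attempt.

Our iteration bound depends on $\beta\kappa\omega$, which need not be polynomial in the length of the input. It therefore does not answer the question of polynomial-time convergence raised by Anjos and Burer. It would also be useful to work out the two lemmas for second-order and semidefinite cones.
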